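# Theoretical Analysis of the Limit of Widening Sparsely Activated Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fineness of a piecewise linear network, introduced by Esaki, Nakahara and Matsushima, is the relative volume of its largest linear region. They showed that it can decrease exponentially in the depth and polynomially in the width. We prove lower bounds in which the width does not appear. For ReLU networks on $[0,1]^{n_0}$ with $L$ layers and at most $s$ firing units per layer, the optimal fineness lies between $(1+55s/n_0)^{-n_0(L-1)}$ and $(1+s/(2n_0))^{-n_0(L-1)}$. If at most $A$ units fire in the whole network, it lies between $e^{-12A}$ and $2^{-A}$. Counting linear regions cannot give these bounds. They follow from a sharp dimension-free inequality: under any log-concave probability measure, half-spaces of measures $p_i\le 1/e$ leave a set of measure at least $\prod_i(1-ep_i)$ uncovered.

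## I. Introduction

Modern neural networks have very wide layers, but a single input often activates only a few percent of the units [5]. This has led to a theory of sparsely activated networks, covering learnability [6], Rademacher complexity [7], and the linear regions of mixtures of experts [8]. A basic question is how much expressivity comes from having many units when few are used at a time.

One approach to expressivity counts linear regions. Montúfar et al. [2] constructed networks with exponentially many regions. Serra et al. [3] and Hinz and van de Geer [4] refined the upper bounds. By this criterion, width helps even when only one unit fires.

Esaki, Nakahara and Matsushima [1] observed that the regions may crowd into a small part of the domain. They proposed to measure the largest region instead, and called its relative volume the *fineness*. With $n_0$ inputs and hidden widths $n_l$, they obtained fineness at most $\prod_l\lfloor n_l/n_0\rfloor^{-n_0}$ for ReLU, and at most $\prod_l\lfloor n_l/(2n_0)\rfloor^{-n_0}$ for other piecewise linear activations. The lower bounds we know of come from the reciprocal of a region count, and they tend to zero as the widths grow.

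We show that the fineness is controlled by the number of firing units. However wide a network is, if at most $s_l$ units fire at layer $l$, it is no finer than the ReLU network of [1] with widths $55s_l+2n_0$.

The difficulty is geometric. Suppose $n$ half-spaces cover each point of a convex body at most $s$ times. Counting, or subadditivity of entropy, gives a cell of relative volume about $(s/(en))^s$. We need $c^s$ with an absolute constant $c$. Šidák's inequality [9] gives a product bound of the required kind, but it concerns Gaussian measures and symmetric slabs. Grünbaum's inequality [10] applies to all convex bodies, but it only shows that half-spaces of measure below $1/e$ miss the centroid. We prove a product bound for all log-concave measures and arbitrary half-spaces. To our knowledge it is new.

The paper contains three results.

1. We prove the product bound $\prod_i(1-ep_i)$ and show that it is sharp (Theorems 1 and 5).
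2. We determine the optimal fineness with $s$ firing units per layer, up to an absolute factor in $s$, for every depth and input dimension (Theorems 2 and 3).
3. We show that the optimal fineness with $A$ firing units in total is $e^{-\Theta(A)}$ (Theorems 3 and 4).

## II. Definitions and Theoretical Facts

### A. Deep Neural Networks

Throughout, $\mathcal D\subset\mathbb R^{n_0}$ is a convex body, that is, a compact convex set with nonempty interior. Logarithms are natural, and $t_+=\max\{0,t\}$. A network with $L$ layers is a map on $\mathcal D$ of the form
$$F=f^{(L)}\circ g\circ f^{(L-1)}\circ\cdots\circ g\circ f^{(1)}.$$
Each $f^{(l)}:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine. The activation $g$ acts coordinatewise and is continuous and piecewise linear, with finitely many breakpoints. Let $z^{(l)}_j(x)$ be the input to $g$ at unit $j$ of layer $l$. In a ReLU network $g(t)=t_+$, and this unit *fires* if $z^{(l)}_j(x)>0$.

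A *linear region* is a connected component of the set of interior points of $\mathcal D$ near which $F$ is affine.

**Definition 1** ([1]). The *fineness* of $F$ is
$$I(F)=\max_U\frac{\operatorname{vol}U}{\operatorname{vol}\mathcal D},$$
where $U$ ranges over the linear regions.

If $F$ is affine on a convex body $K\subset\mathcal D$, then $I(F)\ge\operatorname{vol}K/\operatorname{vol}\mathcal D$. All our lower bounds are proved by finding such a body.

### B. Sparse Layers

**Definition 2.** Let $S_l(x)$ be the set of pairs $(j,b)$ such that $b$ is a breakpoint of $g$ and $z_j^{(l)}(x)>b$. Layer $l$ is *$s$-sparse* if there is a fixed set $S^*$ with $|S_l(x)\,\triangle\,S^*|\le s$ for all $x\in\mathcal D$.

A ReLU layer in which every input fires at most $s$ units is $s$-sparse, with $S^*=\emptyset$.

An $s_l$-sparse ReLU layer has at most $\sum_{j\le s_l}\binom{n_l}{j}$ activation patterns. Combining this with the usual hyperplane count [3], [4] and with [1, Corollary 1] gives
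$$I(F)\ge\prod_{l=1}^{L-1}\Bigg(\sum_{j\le\min\{s_l,n_0\}}\binom{n_l}{j}\Bigg)^{-1}.\tag{1}$$
The next example shows that no better count can remove the width from (1).

**Example 1.** On a disk, $n$ units that fire on disjoint caps form a $1$-sparse layer, and their sum has $n+1$ linear regions. On $[0,1]^{n_0}$, take the units $(\frac12-\|x-v\|_1)_+$ for $v\in\{0,1\}^{n_0}$, as in the junta construction of [6]. Their arguments are affine on the cube and at most one is positive. Their sum has at least $2^{n_0}$ linear regions.

### C. Log-Concave Measures and Half-Spaces

#### 1) Log-Concave Measures

We call a probability measure $\nu$ on $\mathbb R^k$ *log-concave* if it has a density whose logarithm is concave, with the value $-\infty$ allowed. The uniform measure on a convex body is an example. Conditioning on a convex set of positive measure preserves log-concavity.

**Definition 3.** The *cells* of open half-spaces $H_1,\dots,H_n$ are the sets
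$$C_T=\bigcap_{i\in T}H_i\cap\bigcap_{i\notin T}H_i^c,\qquad T\subset\{1,\dots,n\}.$$
With $p_i=\nu(H_i)$, put
$$M(\nu)=\max_T\nu(C_T),\qquad \lambda(\nu)=\sum_i\min\{p_i,1-p_i\}.$$

Neither quantity changes when a half-space is replaced by its opposite. We use the following published facts.

**Lemma 1.** Let $\nu$ be log-concave on $\mathbb R^k$, with density $f$ and centroid $\bar x$.

- (a) (Prékopa [11]) For convex sets $B,B'$ and $0<t<1$, we have $\nu((1-t)B+tB')\ge\nu(B)^{1-t}\nu(B')^t$. The image of $\nu$ under a surjective affine map is log-concave.
- (b) (Fradelizi [12]) $f(\bar x)\ge e^{-k}\sup f$.
- (c) (Zaslavsky [13]) Any $j\ge k$ half-spaces have at most $\sum_{i\le k}\binom ji\le(ej/k)^k$ cells of positive measure.

The next lemma is also standard. We include its short proof.

**Lemma 2.** Let $Y$ be a real random variable with log-concave density $f$. Put
$$\Lambda(t)=-\log\mathbb P(Y>t),\qquad \tau(t)=\min\{\mathbb P(Y>t),\mathbb P(Y<t)\}.$$

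- (a) $\Lambda$ is convex and nondecreasing, $\Lambda(Y)$ is exponential with mean $1$, and $\Lambda(\mathbb EY)\le1$.
- (b) $\|f\|_\infty\,\tau(t)\le f(t)$ for almost every $t$.

**Proof of Lemma 2.** Convexity follows from Lemma 1(a) applied to half-lines. The distribution function of $Y$ is continuous, so $e^{-\Lambda(Y)}$ is uniform on $(0,1)$. Jensen's inequality then gives $\Lambda(\mathbb EY)\le1$.

For (b), take $u\le t$ in the interior of the support. Since $\Lambda'$ is nondecreasing,
$$\frac{f(t)}{\mathbb P(Y>t)}\ge\frac{f(u)}{\mathbb P(Y>u)}\ge f(u).$$
For $u\ge t$, the same argument for $-Y$ gives $f(t)\ge f(u)\,\mathbb P(Y<t)$. In both cases $f(t)\ge f(u)\tau(t)$. Outside the support, $\tau=0$. ∎

#### 2) The Measure Outside a Family of Half-Spaces

**Theorem 1.** Let $\nu$ be log-concave, and let $H_1,\dots,H_n$ be half-spaces with $p_i=\nu(H_i)\le1/e$. Then
$$\nu\Big(\bigcap_{i=1}^nH_i^c\Big)\ge\prod_{i=1}^n(1-ep_i).\tag{2}$$

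There is no assumption on the dimension or on the directions of the half-spaces. Unlike the union bound, (2) remains useful when $\sum_ip_i$ is large.

The proof borrows two ideas. The random thresholds use the decomposition of the exponential law due to Gaver and Lewis [14]. The change of measure is the one used for converses in rate–distortion theory.

**Proof of Theorem 1.** We may assume $0<p_i<1/e$. There are two steps.

*Step 1. We write the left side of (2) as a value of a log-concave function.*

Let $X\sim\nu$ and $H_i=\{\varphi_i>0\}$ with $\varphi_i$ affine. Let $\Lambda_i$ be the function of Lemma 2 for $\varphi_i(X)$. Define
$$U_i=\Lambda_i(\varphi_i(X)),\qquad \Psi(v)=\mathbb P(U_i\le v_i\text{ for all }i),\quad v\in\mathbb R^n.$$
Each $\Lambda_i\circ\varphi_i$ is convex. Hence the sets $B_v=\{x:\Lambda_i(\varphi_i(x))\le v_i\text{ for all }i\}$ are convex and satisfy
$$(1-t)B_v+tB_{v'}\subset B_{(1-t)v+tv'}.$$
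By Lemma 1(a), $\log\Psi$ is concave.

Put $v_i^*=\Lambda_i(0)=\log(1/p_i)$. The event $\{U_i>v_i^*\}$ is contained in $\{X\in H_i\}$, and both have probability $p_i$. Thus the left side of (2) equals $\Psi(v^*)$.

*Step 2. We evaluate $\Psi$ at a random point with mean $v^*$.*

Put $a_i=1-ep_i$ and $t_i=v_i^*-1>0$. Let $Z_1,\dots,Z_n$ be exponential variables of mean $1$, independent of one another and of $X$. Define
$$V_i=\max\{U_i,t_i\}+a_iZ_i.$$
Since $U_i$ is exponential, $\mathbb E\max\{U_i,t_i\}=t_i+e^{-t_i}=t_i+ep_i$. Therefore
$$\mathbb EV_i=t_i+1=v_i^*.\tag{3}$$

Let $\kappa(v\mid X)$ be the conditional density of $V$ given $X$. It is bounded by $\prod_ia_i^{-1}$ and vanishes unless $U\le v$ coordinatewise. The density of $V$ is therefore at most $\Psi\prod_i a_i^{-1}$, so $\Psi(V)>0$ almost surely.

Let $\pi(v)=\prod_ie^{-(v_i-t_i)}\mathbf 1\{v_i\ge t_i\}$, which is a probability density, and put
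$$R=\frac{\pi(V)}{\kappa(V\mid X)\,\Psi(V)}.$$
Integrating first over $V$ given $X$, and then using Fubini's theorem, gives
$$\mathbb ER\le\int_{\{\Psi>0\}}\frac{\pi(v)}{\Psi(v)}\,\mathbb P(U\le v)\,dv\le1.$$
Hence $\mathbb E\log R\le0$. Since $\kappa(V\mid X)=\prod_ia_i^{-1}e^{-Z_i}$,
$$\log R=\sum_i\big(\log a_i+Z_i-(V_i-t_i)\big)-\log\Psi(V).$$
By (3), $Z_i$ and $V_i-t_i$ both have mean $1$. Taking expectations and applying Jensen's inequality, we obtain
$$\sum_i\log a_i\le\mathbb E\log\Psi(V)\le\log\Psi(v^*).\qquad∎$$

#### 3) The Largest Cell

Half-spaces of large measure can be handled by conditioning.

**Lemma 3.** For every log-concave $\nu$ and every finite family of half-spaces, $M(\nu)\ge25^{-\lambda(\nu)}$.

**Proof of Lemma 3.** It suffices to prove $M(\nu)\ge25^{-\sum_ip_i}$ for arbitrary orientations of the half-spaces. Put $p_*=0.105$. We first check that
$$1-ep\ge25^{-p}\quad(0\le p\le p_*),\qquad p^p(1-p)^{1-p}\ge25^{-p}\quad(p_*\le p\le1).\tag{4}$$
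The function $-\log(1-ep)$ is convex, the binary entropy is concave, and both vanish at $0$. So it is enough to check (4) at $p_*$. There both functions are below $0.337$, while $p_*\log25>0.337$.

We use induction on $n$. If all $p_i\le p_*$, including the case $n=0$, apply Theorem 1 and (4). Otherwise assume $p=p_n>p_*$. If $p=1$, delete $H_n$ and use the induction hypothesis.

If $p<1$, let $\sigma'$ and $\sigma''$ be the sums of the measures of $H_1,\dots,H_{n-1}$ conditioned on $H_n$ and on $H_n^c$. Then $p\sigma'+(1-p)\sigma''=\sum_{i<n}p_i$. We apply the induction hypothesis to both conditional measures, and bound a maximum below by a weighted geometric mean:
$$M(\nu)\ge\max\{p\,25^{-\sigma'},(1-p)25^{-\sigma''}\}\ge p^p(1-p)^{1-p}\,25^{-\sum_{i<n}p_i}.$$
The second inequality in (4) finishes the induction. ∎

When $\lambda$ exceeds the dimension, the exponential bound improves to a polynomial one.

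**Lemma 4.** If $\nu$ is uniform on a convex body $K\subset\mathbb R^k$, then
$$M(\nu)\ge\big(1+55\lambda(\nu)/k\big)^{-k}.$$

**Proof of Lemma 4.** Put $\alpha=\lambda(\nu)/k$. If $\alpha\le1$, then $25^\alpha\le1+24\alpha$ and Lemma 3 suffices. For $\alpha>1$, we apply Lemma 3 to a small random copy of $K$.

Let $r=6\alpha\log25$, and let $W$ be the midpoint of two independent uniform points of $K$. The body
$$K_W=\frac{K+rW}{1+r}$$
lies in $K$ and has relative volume $(1+r)^{-k}$. Let $\nu_W$ be its uniform measure.

Fix one half-space $\{\varphi>0\}$, oriented so that its $\nu$-measure $p$ is at most $1/2$. Let $f$ and $\tau$ be as in Lemma 2 for $\varphi(X)$, where $X\sim\nu$. This half-space contributes $\tau(-r\varphi(W))$ to $\lambda(\nu_W)$. The density of $\varphi(W)$ is
$$\psi(t)=4\int_0^\infty f(t+u)f(t-u)\,du\le4\|f\|_\infty\tau(t),$$
since either factor may be bounded by $\|f\|_\infty$. By Lemma 2(b),
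$$\mathbb E\,\tau(-r\varphi(W))=\frac1r\int\tau(t)\,\psi(-t/r)\,dt\le\frac4r\int f(t)\,\tau(-t/r)\,dt.$$
For $t\le0$ we have $\tau(-t/r)\le p$. For $t>0$ we have $\tau(-t/r)\le1/2$, and $\int_0^\infty f=p$. The expectation is therefore at most $6p/r$.

Summing over the half-spaces, we find a value of $W$ with $\lambda(\nu_W)\le6\lambda(\nu)/r=k/\log25$. Lemma 3 gives $M(\nu_W)\ge e^{-k}$, so $M(\nu)\ge(e(1+r))^{-k}$. Finally,
$$e(1+r)\le e+53\alpha\le1+55\alpha.\qquad∎$$

### D. The Relation Between Sparsity and the Fineness of Linear Regions

#### 1) A Bound on Each Layer

**Theorem 2.** Let $F$ be a network on $\mathcal D$ with arbitrary widths, whose $l$-th layer is $s_l$-sparse for $1\le l\le L-1$. Then
$$I(F)\ge\prod_{l=1}^{L-1}\max\Big\{25^{-s_l},\ \Big(1+\frac{55s_l}{n_0}\Big)^{-n_0}\Big\}.\tag{5}$$

Note that $\lfloor(55s_l+2n_0)/n_0\rfloor\ge1+55s_l/n_0$. On the cube, the network of [1, Lemma 4] with widths $55s_l+2n_0$ is therefore at least as fine as every such $F$.

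**Proof of Theorem 2.** We construct convex bodies $\mathcal D=K_0\supset K_1\supset\cdots\supset K_{L-1}$ such that the outputs of the first $l$ layers are affine on $K_l$.

Given $K_{l-1}$, let $\nu$ be its uniform measure. Each $z_j^{(l)}$ is affine on $K_{l-1}$. Each nonconstant one defines a half-space $\{z_j^{(l)}>b\}$ for every breakpoint $b$. The contribution of this half-space to $\lambda(\nu)$ is at most the probability that $(j,b)\in S_l(X)\triangle S^*$, where $X\sim\nu$. Hence
$$\lambda(\nu)\le\mathbb E\,|S_l(X)\triangle S^*|\le s_l.$$

Let $K_l$ be the closure of the largest cell within $K_{l-1}$. No unit of layer $l$ crosses a breakpoint on $K_l$, so the output of that layer is affine there. By Lemmas 3 and 4, $\operatorname{vol}K_l/\operatorname{vol}K_{l-1}$ is at least the $l$-th factor in (5). Since $F$ is affine on $K_{L-1}$, the theorem follows. ∎

The same proof applies to networks with skip connections. With one hidden layer, Theorem 1 and Lemma 3 apply directly, and only the firing frequencies matter.

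**Corollary 1.** Let $F$ be a ReLU network with one hidden layer, whose $j$-th unit fires on a fraction $p_j$ of $\mathcal D$. Then $I(F)\ge25^{-\sum_jp_j}$. If all $p_j\le1/e$, then also $I(F)\ge\prod_j(1-ep_j)$.

The matching construction is the folding of [2] and [1], with half of the units facing each way.

**Theorem 3.** Let $s\ge1$ be an integer and $k=\min\{s,n_0\}$. There is a ReLU network $F$ on $[0,1]^{n_0}$ with $L$ layers and hidden widths at most $2s$, in which at most $s$ units fire per layer, such that
$$I(F)=\big(2\lfloor s/k\rfloor\big)^{-k(L-1)}\le\Big(1+\frac{s}{2n_0}\Big)^{-n_0(L-1)}.$$

Let $I^*$ be the infimum of the fineness over ReLU networks on the cube with $L$ layers, arbitrary widths, and at most $s$ firing units per layer. Theorems 2 and 3 give, for all $n_0$, $L$ and $s$,
$$\Big(1+\frac{55s}{n_0}\Big)^{-n_0(L-1)}\le I^*\le\Big(1+\frac{s}{2n_0}\Big)^{-n_0(L-1)}.$$

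**Proof of Theorem 3.** Put $q=\lfloor s/k\rfloor$. For $x\in[0,1]$ and $u=2qx-q$, define
$$h(x)=\sum_{\sigma=\pm1}\Big[(\sigma u)_++2\sum_{i=1}^{q-1}(-1)^i(\sigma u-i)_+\Big]=\operatorname{dist}(u,2\mathbb Z).$$
This uses $2q$ units, of which at most $q$ fire. The function $h$ maps each of $2q$ equal subintervals of $[0,1]$ affinely onto $[0,1]$.

Let every hidden layer apply $h$ to each of $k$ coordinates, and let the output be the sum of these coordinates. The $(L-1)$-fold iterate of $h$ has $(2q)^{L-1}$ equal pieces with alternating slopes. The linear regions are therefore $(2q)^{k(L-1)}$ congruent boxes.

If $s\ge n_0$, then $2q\ge1+s/(2n_0)$. If $s<n_0$, then $(2q)^k=2^s\ge e^{s/2}\ge(1+s/(2n_0))^{n_0}$. ∎

#### 2) A Bound on the Whole Network

Different inputs may fire most of their units in different layers. The largest total for one input can then be much smaller than $\sum_ls_l$. This total still controls the fineness.

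**Theorem 4.** Let $F$ be a ReLU network on $\mathcal D$ in which every input fires at most $A$ hidden units in total. Then, for any depth, widths and input dimension,
$$I(F)\ge e^{-12A}.$$

Theorem 3 with $s=1$ and $L-1=A$ attains $2^{-A}$, so the exponent has the correct order. The proof uses the following lemma, which finds a cell that is small only if many units fire on it.

**Lemma 5.** Let $\nu$ be log-concave on $\mathbb R^k$. Every finite family of half-spaces has a cell $C_T$ with
$$\nu(C_T)\ge e^{-4(|T|+k)}.$$

**Proof of Theorem 4.** We again construct nested convex bodies $K_l$ on which the first $l$ layers are affine and have a fixed firing pattern in the interior. Let $N_l$ be the number of units of layer $l$ that fire in the interior of $K_l$. Lemma 3 gives $K_1$ with relative volume at least $25^{-A}$.

Let $l\ge2$. On $K_{l-1}$, the output of layer $l-1$ is an affine map of some rank $k\le N_{l-1}$. If $k=0$, take $K_l=K_{l-1}$.

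Otherwise, this map sends the uniform measure on $K_{l-1}$ to a log-concave measure on a $k$-dimensional affine space. The $z_j^{(l)}$ are affine functions on that space. Apply Lemma 5 to the half-spaces $\{z_j^{(l)}>0\}$ of the nonconstant ones. Let $K_l$ be the closure of the preimage of the resulting cell in $K_{l-1}$. Then $|T|\le N_l$, so in either case
$$\frac{\operatorname{vol}K_l}{\operatorname{vol}K_{l-1}}\ge e^{-4(N_l+N_{l-1})}.$$

An interior point of $K_{L-1}$ fires $\sum_lN_l$ units, so $\sum_lN_l\le A$. Thus $I(F)\ge25^{-A}e^{-8A}\ge e^{-12A}$. ∎

**Proof of Lemma 5.** There are two steps.

*Step 1. We condition so that the remaining half-spaces are small in square sum.*

Write $H_T=\bigcap_{i\in T}H_i$, with $H_\emptyset=\mathbb R^k$. Choose $T_0$ to maximize $e^{4|T|}\nu(H_T)$, and put $\mu=\nu(\,\cdot\mid H_{T_0})$. By maximality,
$$\nu(H_{T_0})\ge e^{-4|T_0|},\qquad \mu(H_T)\le e^{-4|T|}\quad\text{whenever }T\cap T_0=\emptyset.\tag{6}$$
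Relabel the half-spaces outside $T_0$ as $H_1,H_2,\dots$ so that $p_j=\mu(H_j)$ is nonincreasing. By (6), $p_j\le e^{-4}$.

Fix $j>k$, and let $m_T$ be the $\mu$-measure of the cell of $H_1,\dots,H_j$ with index set $T$. By (6), $m_T\le e^{-4|T|}$. The entropy of a partition is at most the logarithm of its number of parts, so Lemma 1(c) gives
$$4jp_j\le4\sum_{i\le j}p_i=4\sum_Tm_T|T|\le\sum_Tm_T\log\frac1{m_T}\le k\log\frac{ej}{k}.$$
The function $(1+\log u)/u$ decreases on $[1,\infty)$. Consequently
$$\sum_jp_j^2\le ke^{-8}+\frac{k}{16}\int_1^\infty\frac{(1+\log u)^2}{u^2}\,du=\Big(e^{-8}+\frac5{16}\Big)k<0.313k.\tag{7}$$

*Step 2. We contract toward the centroid, which squares the measures of the half-spaces up to a factor $e$.*

Place the centroid of $\mu$ at the origin. Let $X\sim\mu$, and let $\mu'$ be the law of $X/2$. Write $H_j=\{\langle u,x\rangle>b\}$, and take $\Lambda$ from Lemma 2 for $\langle u,X\rangle$. Then
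$$\Lambda(2b)\ge2\Lambda(b)-\Lambda(0)\ge2\Lambda(b)-1,$$
so $\mu'(H_j)\le ep_j^2$. By (7), $\lambda(\mu')\le0.851k$. Lemma 3 gives a cell $C$ of the remaining half-spaces with $\mu'(C)\ge e^{-2.74k}$.

Let $f$ be the density of $\mu$. The density of $\mu'$ is $2^kf(2x)$, and Lemma 1(b) gives
$$f(x)\ge\sqrt{f(0)f(2x)}\ge e^{-k/2}f(2x).$$
Hence $\mu(C)\ge2^{-k}e^{-k/2}\mu'(C)\ge e^{-4k}$.

The set $C\cap H_{T_0}$ is a cell of the full family, with an index set $T\supset T_0$. By (6), its $\nu$-measure is at least $e^{-4|T_0|-4k}\ge e^{-4(|T|+k)}$. ∎

## III. Exact Calculations

### A. The Calculation of the Optimal Constant

One family of convex bodies shows that Theorem 1 and the product bound in Corollary 1 are sharp.

**Theorem 5.**

- (a) Fix $0<p<1/e$. As $n\to\infty$, there are convex bodies with $n$ half-spaces, each of relative volume $p+o(1)$, whose uncovered part has relative volume $(1-ep+o(1))^n$.
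- (b) Fix $c<e$. There are ReLU networks with one hidden layer on convex domains, with arbitrarily small firing frequencies $p_j$, such that $I(F)<\exp(-c\sum_jp_j)$.

**Proof of Theorem 5.** Let $2\le m<n$, and write $x_{(1)}\ge\dots\ge x_{(n)}$ for the ordered coordinates of $x$. In the hyperplane $\sum_ix_i=0$, take
$$K=\{x:x_{(1)}+\dots+x_{(m)}\le m\},\qquad H_i=\{x_i>1\}.$$
The set $K$ is convex and invariant under permutations of the coordinates.

*Step 1. We compute the uncovered volume.*

Put $y_k=x_{(k)}-x_{(k+1)}$ for $1\le k<n$. Then
$$x_{(j)}=\sum_{k\ge j}y_k-\sum_k\frac kn\,y_k,\qquad \frac1m\sum_{j\le m}x_{(j)}=\sum_kc_ky_k,$$
where $c_k=\min\{k,m\}/m-k/n>0$. For each ordering of the coordinates, $K$ is the simplex $\{y\ge0:\sum_kc_ky_k\le1\}$. The uncovered set $\{x_{(1)}\le1\}$ is the corresponding simplex with coefficients $1-k/n$. Its relative volume is
$$\rho=\prod_{k=1}^{n-1}\frac{c_k}{1-k/n}=\binom{n-1}{m-1}^{-1}\Big(\frac{n-m}{m}\Big)^{m-1}.\tag{8}$$

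*Step 2. We compute the volumes of the half-spaces.*

For a uniform point of $K$ we may write $c_ky_k=w_k/(w_0+\dots+w_{n-1})$, where the $w_k$ are independent exponential variables of mean $1$. Substitution shows that, for $j\le m$, the inequality $x_{(j)}>1$ is equivalent to
$$\sum_{k=j}^{m-1}\frac{w_k}{k}>\frac1m\sum_{k=1}^{m-1}w_k+\frac{n-m}{mn}\,w_0.$$
Take $j=\lceil\theta m\rceil$ with $0<\theta<1$, and let $m\to\infty$. By Chebyshev's inequality, the two sides converge in probability to $\log(1/\theta)$ and $1$, uniformly in $n>m$.

Let $N$ be the number of coordinates exceeding $1$. It follows that $N/m\to1/e$ in probability. Since $N<m$ on $K$,
$$np_1=\sum_ip_i=\mathbb EN=(1+o(1))\,\frac me,\tag{9}$$
again uniformly in $n>m$.

For (a), take $m=\lfloor epn\rfloor$. Then (9) gives $p_i\to p$, and Stirling's formula in (8) gives $\rho^{1/n}\to1-ep$.

For (b), take $F=\sum_i(x_i-1)_+$ on $K$. Distinct cells give distinct affine functions, so the linear regions are the interiors of the cells. Every nonempty cell other than $C_\emptyset$ has at least $n$ congruent copies, and hence relative volume at most $1/n$. For fixed $m$ and $n\to\infty$, (8) therefore gives
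$$I(F)\to\frac{(m-1)!}{m^{m-1}}=e^{-m+O(\log m)},$$
while $p_i\le m/n\to0$. Comparison with (9) for large $m$ proves (b). ∎

### B. The Calculation of the Bounds on the Fineness

Table I shows the contribution of one ReLU layer to the bounds on $\log_2(1/I)$, when at most $30$ units fire and $n_0\ge30$. The entries are rounded values of the formulas above.

**Table I. Bits of fineness per layer.**

| Width | Upper bound from counting (1) | Upper bound from Theorem 2 | Attained by Theorem 3 |
|---|---|---|---|
| $10^3$ | 191 | 139 | 30 |
| $10^4$ | 291 | 139 | 30 |
| $10^6$ | 490 | 139 | 30 |

Theorem 2 already improves on (1) when three percent of the units fire, and the improvement is unbounded as the width grows. For dense layers, (1) has the better constant.

## IV. Conclusion

We determined how far the fineness obtained in [1] can be improved by adding units while keeping the number of firing units fixed. Unlimited width is worth at most a constant factor in that number, whereas each added layer can still multiply the fineness by a factor of at most $1/2$. The number of linear regions obeys no such limit, so the two criteria give different answers about the value of width.

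The constant $e$ in Theorem 1 is optimal, but we do not claim this for $25$, $55$ or $12$. The case $n=3$, $m=2$ of Section III-A cuts a triangle into four equal cells with a $1$-sparse layer. The best base in place of $25$ in (5) therefore lies between $4$ and $25$. Our bounds for deep networks also assume sparsity throughout a convex domain, which is stronger than sparsity on a data set.
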